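# ESTIMATING ANY RARE EVENT FROM OBSERVED INDEPENDENT INPUTS IS AS EASY AS TWO-POINT TESTING, UP TO A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X=g(Y_1,\dots,Y_d)$, where $g$ is known and the inputs are independent, observable, and of unknown distribution. We ask how many observations of the input vector are needed to estimate $p=\mathbb P(X>x)$ to a fixed relative error. The benchmark is the number $N$ needed merely to test the true input law against any one product law that doubles $p$. We prove that for every $g$, $x$, $d$ and input law, the product of the empirical marginals needs only $O(N+N\log(1/p)/\log(2N))$ observations. The constant does not depend on the dimension, and the order is attained in examples. Up to logarithmic factors, $N$ is the largest factor, per input, by which fixing some inputs can raise $p$. For monotone events and for finite-valued inputs, we also give a stopping rule that is valid under every product law. Its expected sample size exceeds $N$ only by factors polylogarithmic in $1/p$ and logarithmic in the size of the system. All results concern the amount of data, not computing time.

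## 1 INTRODUCTION

A network outage, a portfolio loss or a long delay is usually a known function $X=g(Y_1,\dots,Y_d)$ of many random inputs. When the input distributions are known, importance sampling and splitting can often evaluate a small probability $p=\mathbb P(X>x)$ with far fewer than $1/p$ runs. In practice these distributions are learned from records, and the number of records limits the accuracy.

Ahn, Juneja, Pagare, and Samudra (2025) study this limit when only $X$ is observed. The naive estimator needs no assumptions but uses order $1/p$ samples. Gaussian, exponential and Pareto assumptions reduce the cost to $O(\log(1/p))$ or $O(\log^2(1/p))$, but the answer is very sensitive to the family chosen. Their experiments also suggest that extreme value methods can do worse than the naive estimator. This raises the question of when a rare probability can be estimated cheaply with no assumption on the shape of any distribution, and how the analyst can know that the data suffice.

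We answer it for systems whose inputs are independent and observed. Let $N$ be the sample size needed to distinguish the true input law from any one specified product law under which the probability is at least $2p$. Put

$$\ell=1+\frac{\log(1/p)}{\log(25N)}.$$

Our main result, Theorem 4, shows that the estimator obtained by recombining the observed inputs reaches a fixed relative accuracy with $O(N\ell)$ samples. This holds for every event, every product law and every dimension. An estimator that knows nothing about the marginals therefore loses at most a logarithm against a test that is told both the truth and the alternative. The loss is a constant when $N$ is at least a fixed power of $1/p$, and Proposition 9 shows that the factor $\ell$ is sharp.

The cost has a concrete description. We call the *leverage* of an outcome the largest factor, per input, by which fixing some of its inputs raises the probability of the event. The worst-case leverage determines $N$ up to a logarithm (Proposition 5). If it is bounded, then $O(\log(1/p))$ samples suffice, the order that Ahn et al. obtain for a Gaussian with known variance. The leverage of a *typical* occurrence of the event determines, again up to a logarithm, whether the estimator is accurate or severely underestimates (Theorem 7). This turns the distinction between conspiracies and catastrophes (Nair et al. 2022) into a sample-size statement for arbitrary events.

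Finally, for monotone events and for finite-valued inputs, the data can certify their own sufficiency. Theorem 8 gives a stopping rule that is valid under every product law. Its expected sample size exceeds $N$ by at most a factor of order $\ell^2$ times a logarithmic term, and no valid rule can beat order $N$ once $N\ge20$.

The estimator is a multi-sample U-statistic, whose variance and limit theory are studied by Kuntz et al. (2022). Holzman et al. (2026) consider uniform additive error under product laws. Confidence bounds from component data go back to Buehler (1957), and Huang et al. (2023) establish a contrast between light and heavy input tails for large deviations of i.i.d. sums. Two-point benchmarks are known to be tight for linear functionals on convex models (Donoho and Liu 1991; Polyanskiy and Wu 2019), and Cai and Low (2015) use them instance by instance. For one bounded variable, Dagum et al. (2000) give an instance-optimal stopping rule. In our problem the functional has degree $d$, the model is not convex, and $d$ is unrestricted.

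The main tool comes from the theory of global functions (Keevash et al. 2024). The closest result is the level-$k$ inequality of Keller et al. (2023), and we follow their scheme of a tensorized moment inequality and an induction on derivatives. The versions known to us contain $r^2$, or a higher power of the leverage $r$. Here they would give a sample size at least quadratic in $N$, which is no better than naive once $N\ge p^{-1/2}$. Proposition 2 obtains the optimal dependence, $r/\log r$.

Section 2 sets up the model. Section 3 analyzes the estimator at a fixed sample size, and Section 4 treats stopping rules and sharpness. Section 5 gives examples, and Section 6 concludes.

## 2 BACKGROUND

The input $Y_i$ takes values in a standard Borel space $\Omega_i$, and $Y=(Y_1,\dots,Y_d)$ has law $\mu=\mu_1\otimes\dots\otimes\mu_d$. A *sample* is one independent copy of $Y$. We assume $p>0$, write $L=\log(1/p)$, and seek an estimator with

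$$\mathbb P(|\hat p-p|>\delta p)\le\delta_0. \tag{1}$$

Throughout, $0<\delta\le1/4$ and $0<\delta_0\le1/8$, and $C$ denotes a universal constant.

Some inputs, such as successive service times, may be known to share a distribution. We therefore allow a known partition of the inputs into *types*. Let $\mathcal P$ be the set of all product laws in which inputs of one type have the same marginal, and assume $\mu\in\mathcal P$. Let $h$ be the average of $\mathbb I\{g>x\}$ over permutations within types. Then $\nu(h):=\int h\,d\nu=\nu(g>x)$ for all $\nu\in\mathcal P$. If all types are singletons, $h$ is the indicator itself.

Given samples $Y^{(1)},\dots,Y^{(n)}$, let $\hat\mu_n$ be the product of the $d$ empirical marginals. The *product estimator* is

$$\hat p_n=\hat\mu_n(h)=n^{-d}\sum_{j_1,\dots,j_d=1}^n h\big(Y_1^{(j_1)},\dots,Y_d^{(j_d)}\big).$$

It is unbiased, and for $d=1$ it is the naive estimator. Evaluating it is a rare-event computation under a known law.

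**The benchmark.** Call $\nu\in\mathcal P$ *doubling* if $\nu(h)\ge2p$. Let $N$ be the least $n\ge1$ such that, for each doubling $\nu$, some test based on $n$ samples distinguishes $\mu$ from $\nu$ with both errors at most $1/4$. The test may depend on both laws. The naive estimator shows that $N$ is finite. Any estimator satisfying (1) under both laws yields such a test, so fewer than $N$ samples cannot serve for all of these pairs.

We use three standard facts. A test with both errors at most $1/4$ requires total variation distance at least $1/2$. Total variation is at most $\frac12\sqrt{\chi^2}$. The likelihood ratio test on $n$ samples has both errors at most

$$e^{-nH/2},\qquad\text{where}\quad H=\sum_iH_i,\quad H_i=\int\big(\sqrt{d\mu_i}-\sqrt{d\nu_i}\big)^2. \tag{2}$$

**Leverage.** For $S\subseteq\{1,\dots,d\}$ and bounded measurable $f$, define $P_Sf(y)=\mathbb Ef(y_S,Y_{S^c})$ at every point $y$. The leverage of $y$ and the worst-case leverage are

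$$\rho(y)=\max_{S\ne\emptyset}\left(\frac{P_Sh(y)}{p}\right)^{1/|S|},\qquad \rho^*=\sup_y\rho(y)\in[1,1/p].$$

**Variance.** In the Hoeffding (1948) decomposition $f=\sum_Tf_T$, the component $f_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}P_Uf$ depends only on $y_T$ and has mean zero in each of these coordinates. Put $W_k(f)=\sum_{|T|=k}\mathbb Ef_T^2$. The variable $\hat\mu_n(f_T)$ averages $n^{|T|}$ orthogonal copies of $f_T$, and different sets $T$ give orthogonal variables. Hence

$$\operatorname{Var}\hat\mu_n(f)=\sum_{k\ge1}n^{-k}W_k(f). \tag{3}$$

**Remark 1** (Confidence levels)**.** Suppose that each of an odd number $B$ of independent statistics falls outside a given interval with probability at most $\gamma$. Their median does so with probability at most $(4\gamma)^{B/2}$, which equals $2^{-B}$ when $\gamma=1/16$. Thus $\delta_0$ costs only a factor $\log(1/\delta_0)$. This covers the choice $\delta_0\approx p$ that Ahn et al. suggest for conservative risk assessment.

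## 3 THE PRODUCT ESTIMATOR

### 3.1 A Dimension-Free Variance Bound

By (3), we need to bound $W_k$ without reference to $d$. We begin with a moment inequality. Its free parameter $\lambda$ will produce the factor $1/\log r$.

**Lemma 1.** Let $q\ge2$, $\lambda>0$, $\alpha=\sqrt{qe^\lambda}$ and $\beta=1+q/\lambda$. Every bounded measurable function $\phi$ of $Y$ with values in a real separable Hilbert space $\mathcal H$ satisfies

$$\mathbb E\|\phi\|^q\le\sum_S\beta^{q|S|}\,\mathbb E\Big(\sum_{T\supseteq S}\alpha^{2|T\setminus S|}P_S\|\phi_T\|^2\Big)^{q/2}.$$

*Proof.* Let $a,\xi\in\mathcal H$ have norms $A,B$. For $t\ge0$, the second derivative of $\|a+t\xi\|^q$ is at most that of $(A+tB)^q$. Therefore

$$\|a+\xi\|^q-A^q-qA^{q-2}\langle a,\xi\rangle\le(A+B)^q-A^q-qA^{q-1}B.$$

If $B\le\lambda A/q$, the right side is at most $\frac q2\alpha^2A^{q-2}B^2$. Otherwise it is at most $(A+B)^q\le(\beta B)^q$. Now let $\xi$ be random with mean zero. Since $A^q+\frac q2A^{q-2}v\le(A^2+v)^{q/2}$ for $v\ge0$,

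$$\mathbb E\|a+\xi\|^q\le\big(\|a\|^2+\alpha^2\mathbb E\|\xi\|^2\big)^{q/2}+\beta^q\,\mathbb E\|\xi\|^q. \tag{4}$$

We induct on $d$, the case $d=0$ being trivial. Write $y=(y',y_d)$ and $\phi=a(y')+\xi(y',y_d)$, where $a$ is the average of $\phi$ over $y_d$. Applying (4) for fixed $y'$ gives

$$\mathbb E\|\phi\|^q\le\mathbb E\|\Psi\|^q+\beta^q\,\mathbb E\|\xi\|^q,\qquad \Psi(y')=\big(a(y'),\alpha\xi(y',\cdot)\big)\in\mathcal H\oplus L^2(\mu_d;\mathcal H).$$

We have $\|\Psi_T\|^2=\|\phi_T\|^2+\alpha^2\int\|\phi_{T\cup\{d\}}\|^2d\mu_d$, so the induction hypothesis for $\Psi$ gives the terms with $d\notin S$. The components of $\xi(\cdot,y_d)$ are $\phi_{T\cup\{d\}}(\cdot,y_d)$. The induction hypothesis for this function, integrated over $y_d$, gives the terms with $d\in S$. □

In the next statement, $L$ may be any nonnegative number.

**Proposition 2.** Let $r\ge8$ and $k\ge1$. Assume that $0\le f\le e^L$ and that $P_Sf\le r^{|S|}$ everywhere for all $S$ with $0\le|S|\le k$. Then

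$$W_k(f)\le\left[400\,r\left(1+\frac{L}{k\log r}\right)\right]^k.$$

*Proof.* We induct on $k$, over all product spaces at once. Put $b=L/\log r$, $u=1+b/k$ and $W=W_k(f)$. Suppose for a contradiction that $W>(400ru)^k$. Define

$$\phi=\sum_{|T|=k}f_T,\qquad G_S=\sum_{T\supseteq S,\ |T|=k}P_S(f_T^2).$$

Then $G_\emptyset=W$ and $\sum_{|S|=j}\mathbb EG_S=\binom kjW$.

We first bound $G_S$ pointwise. Fix $y$ and $S$ with $1\le|S|=j\le k$. As a function of the coordinates $z$ outside $S$,

$$\Delta(z)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}P_{U\cup S^c}f(y_S,z)$$

has Hoeffding components $f_{S\cup V}(y_S,\cdot)$, for $V\subseteq S^c$. Hence $G_S(y)=W_{k-j}(\Delta)$.

Each of the $2^j$ functions $r^{-j}P_{U\cup S^c}f(y_S,\cdot)$ satisfies the hypotheses at level $k-j$. For $j<k$, the induction hypothesis bounds its $W_{k-j}$ by

$$\Big[400r\Big(1+\frac b{k-j}\Big)\Big]^{k-j}\le\Big(\frac k{k-j}\Big)^{k-j}(400ru)^{k-j}\le e^j(400ru)^{k-j}.$$

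For $j=k$ the last bound also holds, because the mean is at most one. Since $\sqrt{W_{k-j}}$ is a seminorm,

$$G_S\le(4er^2)^j(400ru)^{k-j}\le W(r/u)^j. \tag{5}$$

The bound $G_S\le W(r/u)^j$ holds for $j=0$ as well.

Apply Lemma 1 to $\phi$ with $q=2+L/k$ and $\lambda=\frac12\log r\ge1$. We have $u\le q\le u\log r$ and $\log r\le\sqrt r$, so $\alpha^2\le ru$ and $\beta\le3u$. Using (5) on the factor $G_S^{q/2-1}$ gives

$$\mathbb E|\phi|^q\le\sum_{j=0}^k\beta^{qj}\alpha^{q(k-j)}\sum_{|S|=j}\mathbb EG_S^{q/2}\le W^{q/2}\Big(\alpha^q+\beta^q(r/u)^{q/2-1}\Big)^k.$$

Because $u\le q\le2^q$, the last bracket is at most $(1+6^q)(ru)^{q/2}$. Thus $\|\phi\|_q\le\sqrt W\,(7\sqrt{ru})^k$.

Finally, $\mathbb Ef\le1$ and $f\le e^L$ imply $\|f\|_{q/(q-1)}\le e^{L/q}\le e^k$. By Hölder's inequality,

$$W=\mathbb E[f\phi]\le\sqrt W\,(7e\sqrt{ru})^k.$$

Since $49e^2<400$, this is a contradiction. □

The bound is sharp apart from the constant 400. Take $f$ to be $r^m$ times the indicator that $m\ge k$ specified inputs each fall in a set of probability $1/r$. Then $L=m\log r$ and $W_k=\binom mk(r-1)^k\ge((r-1)m/k)^k$.

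Define

$$\Lambda(r,L)=400\,r\,(1+L/\log r),$$

which increases in both arguments for $r\ge8$. If the hypotheses of Proposition 2 hold for all $S$, then $W_k\le\Lambda(r,L)^k$ for all $k$, and (3) gives

$$\operatorname{Var}\hat\mu_n(f)\le2\Lambda(r,L)/n\qquad\text{for }n\ge2\Lambda(r,L). \tag{6}$$

We will also need a version with some inputs fixed. Put $\hat p_n(S,y)=\hat\mu_n(h(y_S,\cdot))$, an unbiased estimator of $P_Sh(y)$.

**Lemma 3.** Let the samples come from a product law $\nu$ with $\nu(h)\ge e^{-L}$, and compute $P_S$ under $\nu$. For $r\ge8$, let $\Phi=\sup_{S,y}r^{-|S|}P_Sh(y)$, where $S=\emptyset$ is allowed. If $n\ge2\Lambda(r,L)$, then for all $S$ and $y$,

$$\operatorname{Var}\big(r^{-|S|}\hat p_n(S,y)\big)\le2\Phi^2\Lambda(r,L)/n.$$

*Proof.* Since $\Phi\ge\nu(h)$, the function $f=r^{-|S|}h(y_S,\cdot)/\Phi$ lies in $[0,e^L]$. By the definition of $\Phi$, it satisfies $P_Vf\le r^{|V|}$ for all $V\subseteq S^c$. Apply (6). □

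In particular, a restriction that nearly attains $\Phi$ can be estimated accurately even when $\nu(h)$ cannot. Passing to such a restriction is a standard device in work on global functions and sunflowers (Alweiss et al. 2021).

### 3.2 Comparison with Two-Point Testing

We now prove the main result. Recall that $\ell=1+L/\log(25N)$.

**Theorem 4.** Let $C_0=4\times10^4$. For every $d$, every measurable $g$, every $x$ and every $\mu\in\mathcal P$ with $p>0$,

$$\mathbb E\left(\frac{\hat p_n}{p}-1\right)^2\le\frac{C_0N\ell}{n}\qquad\text{whenever }n\ge C_0N\ell.$$

Consequently, a median of independent product estimators satisfies (1) with at most $CN\ell\,\delta^{-2}\log(1/\delta_0)$ samples.

*Proof.* Let $f=h/p$ and $R=25N$. We first show that

$$P_Sf(y)\le(kR)^k\qquad\text{for all }y\text{ and all }S\text{ with }|S|=k\ge1. \tag{7}$$

Put $\varepsilon=1/(3N)$. Suppose type $c$ has $m_c$ inputs, of which $k_c$ lie in $S$. Define $\nu\in\mathcal P$ by giving this type the marginal

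$$\nu_c=\Big(1-\frac{\varepsilon k_c}{km_c}\Big)\mu_c+\frac{\varepsilon}{km_c}\sum_{i\in S\cap c}\delta_{y_i},$$

where $\delta_{y_i}$ is a point mass. A sample from $\nu$ is obtained from a sample from $\mu$ by randomly replacing some inputs, and the expected number replaced is $\varepsilon$. The laws of $N$ samples are therefore within $1/3$ in total variation. By the definition of $N$, it follows that $\nu(h)<2p$.

Consider the event that each label $i\in S$ is used in exactly one replacement. With $(m)_j=m(m-1)\cdots(m-j+1)$, its probability is at least

$$(1-\varepsilon)\prod_c(m_c)_{k_c}\Big(\frac\varepsilon{km_c}\Big)^{k_c}\ge\frac23\Big(\frac{\varepsilon}{ek}\Big)^k.$$

Here we used $(m)_j/m^j\ge j!/j^j\ge e^{-j}$. By the symmetry of $h$ within types, its conditional mean on this event is $P_Sh(y)$. Hence $P_Sf(y)\le3(3ekN)^k\le(25kN)^k$, which is (7).

By (7), Proposition 2 applies at level $k$ with $r=kR$. For $k\le\ell$ it gives

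$$W_k(f)\le\big(400R(k+\ell)\big)^k\le(800R\ell)^k.$$

For $k>\ell$ we use instead $W_k(f)\le\mathbb Ef^2\le e^L=R^{\ell-1}\le R^k$. Thus $W_k(f)\le(C_0N\ell/2)^k$ for every $k\ge1$, and summing (3) proves the variance bound. Chebyshev's inequality with $n=\lceil16C_0N\ell/\delta^2\rceil$, followed by Remark 1, proves the last claim. □

The benchmark itself can be read off from the leverage.

**Proposition 5.** With $r=\max\{\rho^*,8\}$,

$$\frac{\rho^*}{25\ell}\le N\le\lceil128\,\Lambda(r,L)\rceil.$$

In particular, $|\log N-\log\rho^*|\le\log(1+L)+C$.

*Proof.* By (7), $(P_Sh/p)^{1/k}\le\min\{25kN,e^{L/k}\}$ when $|S|=k$. Using the first term for $k\le\ell$ and the second for $k>\ell$ gives $\rho^*\le25N\ell$.

For the upper bound, let $\nu$ be doubling, and let $\Phi\ge2p$ be its quantity in Lemma 3. Choose $(S,y)$ such that $Z=r^{-|S|}\hat p_n(S,y)$ has mean at least $7\Phi/8$ under $\nu$. Decide for $\nu$ when $Z>5p/4$. An error under $\nu$ requires $Z$ to deviate from its mean by at least $\Phi/4$. Under $\mu$, the corresponding supremum equals $p$ because $r\ge\rho^*$, and an error requires a deviation of at least $p/4$. By Lemma 3 and Chebyshev's inequality, each error has probability at most $32\Lambda(r,L)/n$. □

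Along any sequence of problems with $p\to0$, we conclude that $N$ is polylogarithmic in $1/p$ exactly when $\rho^*$ is, and that $N=p^{-o(1)}$ exactly when $\rho^*=p^{-o(1)}$. If $\rho^*\ge p^{-a}$ for a fixed $a>0$, then $\ell$ is bounded, and both $N$ and $N\ell$ are of order $\rho^*$, with constants depending only on $a$.

### 3.3 Typical Leverage

The worst-case leverage may come from input values that hardly ever occur under $\mu$. They matter for excluding alternatives, but they need not affect the accuracy of $\hat p_n$ under $\mu$. That accuracy is governed by

$$F(r)=\mathbb P(\rho(Y)\le r\mid X>x).$$

For the negative direction we need a dimension-free maximal inequality. Its moment calculation is in the style of Janson et al. (2004).

**Lemma 6.** On any finite product of probability spaces, let $0\le\psi\le e^L$ and $\mathbb E\psi\le1$. Then, for $1\le k\le d$,

$$\mathbb E\max_{|S|=k}P_S\psi\le\big(e^2(1+L/k)\big)^k.$$

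*Proof.* Let $w_S$ be the indicator that $S$ is the first maximizer in a fixed order, and let $G=\sum_{|S|=k}P_Sw_S$. The left side equals $\sum_S\mathbb E[w_SP_S\psi]=\mathbb E[\psi G]$.

Put $q=\lfloor L/k\rfloor+1$. Independence gives $P_UP_S=P_{U\cap S}$. So, for $|U|\le qk$,

$$P_UG=\sum_{V\subseteq U,\ |V|\le k}P_V\Big(\sum_{S:\,S\cap U=V}w_S\Big)\le\sum_{j=0}^k\binom{qk}{j}\le(eq)^k.$$

For $j<q$, expanding $G^j$ gives nonnegative terms, each depending on at most $jk$ coordinates. Conditioning on those coordinates term by term yields $\mathbb EG^{j+1}\le(eq)^k\,\mathbb EG^j$. Hence $\|G\|_q\le(eq)^k$. Hölder's inequality now gives $\mathbb E[\psi G]\le e^{L/q}(eq)^k\le(e^2q)^k$. □

**Theorem 7.** In the setting of Theorem 4, the following hold.

(a) If $r\ge8$ and $n\ge2\Lambda(r,L)$, then
$$\mathbb E|\hat p_n/p-1|\le\sqrt{2\Lambda(r,L)/n}+2(1-F(r)).$$

(b) For all $n\ge1$, $t>1$ and $\eta>0$,
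$$\mathbb P(\hat p_n>\eta p)\le\frac{F\big(te^2(1+L)n\big)}{\eta}+\frac1{t-1}.$$

(c) Consider a sequence of problems with $p\to0$ in which, conditionally on $X>x$, $\log\rho(Y)/L\to a\in[0,1]$ in probability. Fix $\varepsilon>0$. Then $\hat p_n/p\to1$ in probability if $n\ge p^{-a-\varepsilon}$, and $\hat p_n/p\to0$ in probability if $n\le p^{-a+\varepsilon}$.

*Proof.* Let $f=h/p$ and $f^{(r)}=f\,\mathbb I\{\rho\le r\}$. Since $\rho$ is invariant under permutations within types, $\mathbb Ef^{(r)}=F(r)$.

(a) If $P_Sf(y)>r^{|S|}$, every point that agrees with $y$ on $S$ has leverage above $r$, so $P_Sf^{(r)}(y)=0$. Otherwise $P_Sf^{(r)}(y)\le P_Sf(y)\le r^{|S|}$. Thus (6) applies to $f^{(r)}$. The remainder $\hat\mu_n(f-f^{(r)})$ is nonnegative with mean $1-F(r)$, so its mean absolute deviation is at most $2(1-F(r))$.

(b) Put $r=te^2(1+L)n$. Regard $\psi=\hat p_n/p$ as a function of the $d$ independent columns $(Y_i^{(1)},\dots,Y_i^{(n)})$. Its conditional mean given the columns in $S$ is the average of $P_Sf$ over the $n^{|S|}$ recombinations of those columns.

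If some recombined point has leverage above $r$, this conditional mean exceeds $(r/n)^{|S|}$ for some nonempty $S$. By Lemma 6 and Markov's inequality, that has probability at most $\sum_{k\ge1}t^{-k}=1/(t-1)$. Otherwise $\hat p_n/p=\hat\mu_n(f^{(r)})$. Markov's inequality for $\hat\mu_n(f^{(r)})$ completes the proof of (b).

(c) Use (a) with $r=p^{-a-\varepsilon/2}$ and (b) with $t=p^{-\varepsilon/4}$. □

## 4 CERTIFIED ESTIMATION

The sample sizes above depend on the unknown law. We call a sequential procedure *certified* if, under every $\nu\in\mathcal P$ with $\nu(h)>0$, it stops almost surely and satisfies (1) with $\nu(h)$ in place of $p$. Let $\tau$ be its total sample size.

### 4.1 A Stopping Rule

We impose the following condition, which concerns only the known function $h$.

**Condition F.** For each $i$ there is a finite set $E_i\subseteq\Omega_i$ with this property: for every $a\in\Omega_i$ there is $v\in E_i$ such that replacing $a$ by $v$ in coordinate $i$ never decreases $h$.

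Put $D=\sum_i|E_i|$. The condition holds with $E_i=\Omega_i$ for finite-valued inputs. It holds with $D=d$ when $g$ is nondecreasing on a product of closed intervals of the extended real line. A *pattern* is a pair $(S,v)$ with $v\in\prod_{i\in S}E_i$. Under Condition F, the supremum $\Phi$ in Lemma 3 is attained at a pattern.

The procedure runs stages $s=1,2,\dots$ as follows.

1. Let $B_s$ be the least odd integer that is at least $\log_2(12Ds^2/\delta_0)$. Draw $B_s$ fresh batches of size $n=2^s$.
2. For each pattern, let $\hat m(S,v)$ be the median of $\hat p_n(S,v)$ over the batches. Write $\hat m$ for its value at $S=\emptyset$.
3. *Accept* the stage if $\hat m>0$ and some $r\ge8$ satisfies both
$$128\,\Lambda\big(r,\log(16/\hat m)\big)\le n\quad\text{and}\quad \hat m(S,v)<r^{|S|}\hat m/32\ \text{ for all patterns with }S\ne\emptyset. \tag{8}$$
4. At the first accepted stage, draw fresh batches of size $\lceil2^s/\delta^2\rceil$, their number being the least odd integer that is at least $\log_2(2/\delta_0)$. Return the median of their product estimators.

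**Theorem 8.** (a) Under Condition F, this procedure is certified. For every $\mu\in\mathcal P$ with $p>0$,

$$\mathbb E_\mu\tau\le CN\ell^2\Big(\log\big(D(2+L)\big)+\delta^{-2}\log(1/\delta_0)\Big).$$

(b) For any event and any $\mu\in\mathcal P$ with $p>0$ and $N\ge20$, every certified procedure satisfies

$$\mathbb E_\mu\tau\ge\tfrac1{40}N\log(1/\delta_0).$$

*Proof.* (a) We first prove validity. Let $r_s$ be the largest $r\ge8$ with $128\Lambda(r,L)\le2^s$, if there is one. Call stage $s$ *safe* if $r_s$ exists and $\rho^*\le r_s$. This is a deterministic property.

Consider an unsafe stage. By Markov's inequality and Remark 1, $\hat m\le16p$ except with probability $2^{-B_s}$. On this event $\log(16/\hat m)\ge L$, so (8) requires that $r_s$ exist and that $r\le r_s$.

If $r_s$ exists, then $\rho^*>r_s$. The supremum $\Phi$ for $r_s$ therefore exceeds $p$ and is attained at a fixed pattern with $S\ne\emptyset$. Lemma 3, Chebyshev's inequality and Remark 1 show that, outside a further event of probability $2^{-B_s}$,

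$$\hat m(S,v)\ge r_s^{|S|}\Phi/2\ge r_s^{|S|}\hat m/32.$$

This contradicts (8) for every $r\le r_s$. So the probability of ever accepting an unsafe stage is at most $\sum_s2\cdot2^{-B_s}\le\delta_0/2$.

If the accepted stage is safe, (6) shows that each final batch has relative error above $\delta$ with probability at most $1/64$. By Remark 1, the output is then wrong with probability at most $\delta_0/2$.

We next bound the sample size. Put $r=1024\rho^*$, and let $s_0$ be the least $s$ with $2^s\ge128\Lambda(r,L+4)$. At any stage $s\ge s_0$, (6) and Remark 1 give $\hat m\ge p/2$ except with probability $2^{-B_s}$. On this event the first condition in (8) holds.

For a pattern of size $k\ge1$, the mean of $\hat p_n(S,v)$ is at most $(\rho^*)^kp$. Markov's inequality and Remark 1 give

$$\mathbb P\big(\hat m(S,v)\ge(16\rho^*)^kp\big)\le(4\cdot16^{-k})^{B_s/2}\le2^{-kB_s}.$$

There are at most $D^k$ such patterns, and $(16\rho^*)^kp\le r^kp/64$. The stage is therefore accepted with probability at least $1-3D2^{-B_s}\ge3/4$.

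It follows that stage $s_0+j$ is reached with probability at most $4^{-j}$. Summing the costs gives

$$\mathbb E_\mu\tau\le C2^{s_0}\big(B_{s_0}+\delta^{-2}\log(1/\delta_0)\big).$$

Proposition 5 gives $\rho^*\le25N\ell$, so $2^{s_0}\le CN\ell^2$ by the monotonicity of $\Lambda$. Also $s_0\le C(1+L)$, since $\rho^*\le e^L$. This proves (a).

(b) Some doubling $\nu$ cannot be tested against $\mu$ with $N-1$ samples. By (2), it has $H\le2\log4/(N-1)\le3/N$. We modify $\nu$ so that the Kullback–Leibler divergence is also small.

Identify measures with their densities, and let

$$w_i=\max\{\nu_i,\mu_i/4\},\qquad Z_i=\int w_i,\qquad \nu_i'=w_i/Z_i.$$

Where $\nu_i<\mu_i/4$, we have $(\sqrt{\mu_i}-\sqrt{\nu_i})^2\ge\mu_i/4$. Hence $Z_i\le1+H_i$, and $\nu'\in\mathcal P$ satisfies $\nu'(h)\ge2e^{-H}p>5p/3$.

For $0\le z\le4$ we have $z\log z-z+1\le(z-1)^2\le9(\sqrt z-1)^2$. Together with $\log Z_i\le Z_i-1$, this gives

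$$\mathrm{KL}(\mu_i\|\nu_i')\le\int\Big(\mu_i\log\frac{\mu_i}{w_i}-\mu_i+w_i\Big)\le9\int(\sqrt{\mu_i}-\sqrt{w_i})^2\le9H_i.$$

The output is at most $5p/4$ with probability at least $1-\delta_0$ under $\mu$, and with probability at most $\delta_0$ under $\nu'$. Wald's identity and the data-processing inequality, used as in Kaufmann et al. (2016), yield

$$\frac{27}{N}\,\mathbb E_\mu\tau\ge(1-2\delta_0)\log\frac{1-\delta_0}{\delta_0}\ge0.7\log(1/\delta_0).\qquad\square$$

Fix $\delta$ and $a>0$. Under Condition F, the two bounds agree up to a constant whenever $N\ge\max\{20,p^{-a}\}$ and $\delta_0\le1/(D(2+L))$.

### 4.2 Sharpness

We show that the factor $\ell$ in Theorem 4 is needed, and that the dependence on $D$ in Theorem 8 cannot be removed. Both examples are increasing events of binary inputs with singleton types.

**Proposition 9.** (a) For all integers $k\ge1$ and $M\ge64k^2$, there is a problem with $N\asymp M/k$ and $\ell\asymp k$, with universal constants, that has the following two properties. For every $n\le M/1000$, $\mathbb P(\hat p_n=0)\ge0.98$. Every certified procedure has $\mathbb E_\mu\tau\ge M/4000$.

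(b) For every integer $k\ge3$, there is a problem with $p=2^{-k}$, $N=O(L)$ and $\log D=O(L/p)$ in which every certified procedure has $\mathbb E_\mu\tau\ge1/(32p)$.

*Proof.* Both parts use one observation. Suppose that $\mu^{\otimes m}$ is at total variation distance less than $1/2$ from a mixture of laws $\nu^{\otimes m}$ with $\nu$ doubling. Then every certified procedure has $\mathbb E_\mu\tau>(m+1)/4$. Otherwise the event $\{\tau\le m,\ \hat p\le5p/4\}$ would have probability at least $5/8$ under $\mu$ and at most $1/8$ under the mixture.

(a) Take $J=16^k$ blocks of $k$ inputs, each equal to one with probability $1/M$. The event is that some block consists entirely of ones. Then $\frac78JM^{-k}\le p\le JM^{-k}$, and so $L\asymp k\log M$.

Let $\nu$ have success probabilities $\pi_i$. Put $a_i=(\sqrt{M\pi_i}-1)_+$, and let $s_j$ be the sum of $a_i^2$ over block $j$. If $\sum_js_j\le k/16$, then the union bound, the Cauchy–Schwarz inequality and $e^z\le1+ze^z$ give

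$$M^k\nu(h)\le\sum_je^{2\sqrt{ks_j}}\le J+\frac k2e^{k/2}\sqrt J\le\frac54J.$$

Such a $\nu$ is not doubling. Every doubling law therefore has $H\ge\sum_ia_i^2/M>k/(16M)$, and (2) gives $N\le\lceil45M/k\rceil$.

Let $\nu^{(j)}$ raise the success probabilities in block $j$ to $32/M$. This law is doubling, and each changed marginal has $\chi^2$-divergence at most $1000/M$ from the original. For $n$ samples the divergence is at most $e^{1000nk/M}-1$, so $N\ge M\log2/(1000k)$. Thus $N\asymp M/k$, and $M\ge64k^2$ then gives $\ell\asymp k$.

Under $\mu$, the likelihood ratios of the laws $\nu^{(j)}$ are independent. For $n\le M/1000$, the uniform mixture of their $n$-sample laws therefore has $\chi^2$-divergence at most $(e/16)^k<1$. The observation, with $m=\lfloor M/1000\rfloor$, gives the bound on $\tau$. For the same $n$, we also have $\mathbb P(\hat p_n>0)\le J(n/M)^k\le0.016$.

(b) Let $m=2^k/8$ and $J=8\cdot2^{km}$. Take blocks $0,1,\dots,J$ of $k$ fair coins, and switches $Z_1,\dots,Z_J\in\{0,1\}$ that equal zero almost surely. The event is that block 0 is all heads, or that for some $j\ge1$ block $j$ is all heads and $Z_j=1$. Then $p=2^{-k}$ and $\log D=O(L/p)$.

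Fixing a set $S$ of inputs that contains $i$ switches raises $p$ by a factor of at most $(i+1)2^{|S|-i}\le2^{|S|}$. Hence $\rho^*\le2$, and $N=O(L)$ by Proposition 5.

Let $\nu^{(j)}$ make block $j$ all heads and set $Z_j=1$ with probability $2p$. These laws are doubling. For $m$ samples, their uniform mixture is within $2pm+\frac12\sqrt{2^{km}/J}<\frac12$ of $\mu^{\otimes m}$ in total variation. The observation completes the proof. □

## 5 EXAMPLES

**Bounded effects.** Suppose that changing one input changes $g$ by at most one. Write $p_x=\mathbb P(X>x)$, and suppose that $p_{x-k}\le e^{\theta k}p_x$ for all integers $k\ge1$. This holds, for example, if $X$ has a hazard rate at most $\theta$ below $x$. Then $P_Sh\le p_{x-|S|}$, so $\rho^*\le e^\theta$. By (6), $O(1+\log(1/p))$ samples give fixed relative accuracy, with a constant that depends on $\theta$ but not on $d$. If $d$ is of order $\log(1/p)$, this amounts to $O(\log^2(1/p))$ scalar observations. Both orders found by Ahn et al. thus appear with no parametric family assumed.

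**Reliability networks.** Suppose that system failure is an increasing function of binary component failures, each having probability at least $\pi$. Then $\rho^*\le1/\pi$, whatever the size of the network. For fixed $\pi$, the resulting order $\log(1/p)$ cannot be improved in general. For the event that $d$ fair coins all show heads, multiplying each head probability by $2^{1/d}$ doubles $p$. The $\chi^2$-divergence for $n$ samples is at most $e^{n/d}-1$, so $N\ge d\log2=L$.

**Gaussian and Pareto sums.** Let $X$ be a sum of a fixed number $d$ of i.i.d. inputs, and let $x\to\infty$.

For standard Gaussian inputs, $Y_i/x\to1/d$ in probability given $X>x$. Gaussian tail asymptotics then give $\log(P_Sh(Y)/p)/L\to|S|/d$ for every $S$. By Theorem 7(c), the product estimator becomes accurate at $n=p^{-1/d+o(1)}$.

For Pareto inputs, some single input exceeds $x$ with conditional probability tending to one. On that event $\rho(Y)=1/p$, so the threshold is $n=p^{-1+o(1)}$.

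In both cases $\rho^*=1/p$, because one sufficiently large input can cause the event. Every certified procedure therefore needs order $1/p$ samples, by Proposition 5 and Theorem 8(b). For a Gaussian sum with $d\ge2$, the estimate becomes accurate long before independence and the data alone can establish that it is.

## 6 CONCLUSION

When the inputs of a known system are independent and observed, estimating a rare probability requires at most a logarithmic factor more data than testing the truth against its hardest single doubling alternative. This holds for every event and in every dimension. The worst-case leverage determines the cost up to logarithms, and the typical leverage determines when the product estimator becomes accurate. For monotone events and finite-valued inputs, a distribution-free stopping rule comes within logarithmic factors of the benchmark.

Two questions remain open. For certified procedures, our upper bound contains $\ell^2$, while Proposition 9 shows only that $\ell$ is necessary. In addition, the stopping rule examines exponentially many patterns, and we do not know for which systems it can be implemented efficiently.

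## REFERENCES

Ahn, D., S. Juneja, T. Pagare, and S. Samudra. 2025. "Data-Driven Estimation of Tail Probabilities under Varying Distributional Assumptions". In *Proceedings of the 2025 Winter Simulation Conference*.

Alweiss, R., S. Lovett, K. Wu, and J. Zhang. 2021. "Improved Bounds for the Sunflower Lemma". *Annals of Mathematics* 194(3):795–815.

Buehler, R. J. 1957. "Confidence Intervals for the Product of Two Binomial Parameters". *Journal of the American Statistical Association* 52(280):482–493.

Cai, T. T., and M. G. Low. 2015. "A Framework for Estimation of Convex Functions". *Statistica Sinica* 25(2):423–456.

Dagum, P., R. Karp, M. Luby, and S. Ross. 2000. "An Optimal Algorithm for Monte Carlo Estimation". *SIAM Journal on Computing* 29(5):1484–1496.

Donoho, D. L., and R. C. Liu. 1991. "Geometrizing Rates of Convergence, II". *The Annals of Statistics* 19(2):633–667.

Hoeffding, W. 1948. "A Class of Statistics with Asymptotically Normal Distribution". *The Annals of Mathematical Statistics* 19(3):293–325.

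Holzman, R., S. Moran, and A. Shlimovich. 2026. "Uniform Laws of Large Numbers in Product Spaces". arXiv:2603.24493.

Huang, Z., H. Lam, and Z. Liu. 2023. "Propagation of Input Tail Uncertainty in Rare-Event Estimation: A Light versus Heavy Tail Dichotomy". arXiv:2401.00172.

Janson, S., K. Oleszkiewicz, and A. Ruciński. 2004. "Upper Tails for Subgraph Counts in Random Graphs". *Israel Journal of Mathematics* 142:61–92.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Keevash, P., N. Lifshitz, E. Long, and D. Minzer. 2024. "Hypercontractivity for Global Functions and Sharp Thresholds". *Journal of the American Mathematical Society* 37(1):245–279.

Keller, N., N. Lifshitz, and O. Marcus. 2023. "Sharp Hypercontractivity for Global Functions". arXiv:2307.01356.

Kuntz, J., F. R. Crucinio, and A. M. Johansen. 2022. "Product-Form Estimators: Exploiting Independence to Scale Up Monte Carlo". *Statistics and Computing* 32:12.

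Nair, J., A. Wierman, and B. Zwart. 2022. *The Fundamentals of Heavy Tails: Properties, Emergence, and Estimation*. Cambridge, UK: Cambridge University Press.

Polyanskiy, Y., and Y. Wu. 2019. "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens". arXiv:1902.05616.
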